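# Which energy profiles can a single disordered wire hold? Exact many-channel theory for the isotropic model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almost all waves launched into a given diffusive medium build up the same energy profile. We ask what the remaining waves can do. We answer this for the isotropic (DMPK) wire, with or without time-reversal symmetry, when the number of channels tends to infinity at fixed length $L$. The set of all profiles occurring in a single sample converges to a sample-independent convex set, described by explicit linear inequalities. The fraction of incoming waves producing a given profile obeys a large deviation principle. Its rate is a local action for profiles that pass an explicit stability test, and is given by a variational formula for the others. Letting next $L/\ell\to\infty$, with $\ell$ the mean free path, we obtain the Lipschitz constant of the energy density and the largest energy enhancement at each depth. The enhancement peaks at $1.731\,L/\ell$ at depth $0.634L$, whereas the filtered-random-matrix ansatz predicts $\frac98L/\ell$ at $\frac34L$.

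---

Fang, Zhao and Tian [1] regarded the energy density $I_x(c)$ at depth $x$ in one disordered medium as a function on the sphere $S^{2N-1}$ of incoming waves $c$, where $N$ is the number of channels. By concentration of measure, nearly the whole sphere gives the diffusive profile. Deviations obey a sub-Gaussian bound set by the Lipschitz constant $\|I_x\|_{\rm Lip}$. Wavefront shaping, however, works with precisely the waves that this argument discards [2]. This raises a question: *which functions $x\mapsto I_x(c)$ occur at all in a given sample, and how much of the sphere does each one occupy?*

Earlier work treats particular waves or single observables. Mean eigenchannel profiles were modeled in Ref. [3] and recently derived by Gaspard and Goetschy [4], who list energy deposition as a possible extension of their theory. The spectrum of the total stored energy has been studied [5]. So have the ensemble distributions of the transmission and of the intensity at a point [6]. Closest to our question, Bender *et al.* [7] studied the largest energy deliverable to one depth. They assumed a filtered-random-matrix form for the spectrum and fixed it by two moments. For $L\gg\ell$ they obtained the enhancement $(3z-2z^2)L/\ell$, where $z=x/L$. We know of no earlier description of the set of profiles, or of their weights in one sample.

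We solve the problem for the isotropic wire of Dorokhov, Mello, Pereyra and Kumar (DMPK) [8], as $N\to\infty$ at fixed $L/\ell$. The results are the following.

- We determine the set of attainable profiles (Theorem 1).
- We determine the exponentially small fraction of waves producing each profile (Theorem 2).
- Taking $L/\ell\to\infty$ afterwards, we compute $\|I_x\|_{\rm Lip}$ and the largest enhancement (Theorem 3). They differ from the expressions in Refs. [1] and [7], respectively.

*Construction of the theory.* There are five steps. The proofs are in the Supplemental Materials (SM).

*Step 1 – the model.* We measure distance from the output by $s=2(L-x)/\ell\in[0,\Lambda]$, with $\Lambda=2L/\ell$. Let $B_s=(H_s+iH'_s)/\sqrt2$. Here $H,H'$ are independent GOE ($\beta=1$) or GUE ($\beta=2$) Brownian motions of size $N$, with off-diagonal variance $s/N$. A wave leaving the wire with amplitude $\psi$ has forward and backward amplitudes $A_s\psi$ and $C_s\psi$. These obey the Stratonovich equations

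$$dA=\tfrac1{\sqrt2}\,dB\circ C,\qquad dC=\tfrac1{\sqrt2}\,dB^\dagger\circ A,\qquad A_0=1,\quad C_0=0.\tag{1}$$

This is the DMPK transfer matrix, with the unitary rotations due to forward scattering gauged away. Flux conservation reads $A^\dagger A-C^\dagger C=1$, and the transmission matrix is $t=A_\Lambda^{-1}$. As in Ref. [1] we discard oscillations on the scale of the wavelength, so the profile is

$$I_s(c)=c^\dagger Q_sc,\qquad Q_s=t^\dagger X_st,\qquad X_s=A_s^\dagger A_s+C_s^\dagger C_s.\tag{2}$$

For a profile $\eta$, the transmitted flux is $\eta(0)$ and the incoming flux is $F(\eta)=[\eta(0)+\eta(\Lambda)]/2$. Indeed $Q_0+Q_\Lambda=2$. Profiles are compared in the uniform norm, and $\mu$ is the uniform probability measure on the sphere. "Almost surely" refers to the disorder, with the wires of different $N$ placed on one probability space in any way.

*Step 2 – an action and its tangents.* A *trial profile* is a continuous, piecewise smooth function $\rho$ with $\rho(0)=\rho'(0)=j>0$ and $\rho(s)>j$ for $s>0$. Put $y=\rho/j$, and define the piecewise smooth function $p$ by

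$$y'=y+p\,(y^2-1).\tag{3}$$

The action of $\rho$ is

$$\mathcal A(\rho)=\frac12\int_0^\Lambda\frac{(\rho'-j)^2}{\rho^2-j^2}\,ds.\tag{4}$$

It measures the violation of Fick's law, and vanishes on the diffusive profile $\bar\rho(s)=2(1+s)/(2+\Lambda)$. Actions of this form appear in the Langevin theory of sample-to-sample fluctuations and in the additivity principle for driven systems [9].

To $\rho$ we attach the linear functional

$$\langle\nu_\rho,\eta\rangle=\frac1j\Big\{\eta(0)+\int_0^\Lambda\big[p^2\big(y\eta-\eta(0)\big)-p\,(\eta'-\eta)\big]ds\Big\}.\tag{5}$$

It is the first variation of $\ln F-\mathcal A$ at $\rho$, and $\langle\nu_\rho,\rho\rangle=1$. An integration by parts turns $\nu_\rho$ into a finite signed measure, so it acts on every continuous $\eta$.

We call $\rho$ *stable* if the solution of

$$\begin{aligned}u'&=p^2(v^2-u^2),\\ v'&=v+2p(yv-u)+p^2v(w-u),\\ w'&=2w+y^2-1+4p(yw-v)+p^2(w^2-v^2),\end{aligned}\tag{6}$$

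with $u=v=w=1$ at $s=0$, stays finite on $[0,\Lambda]$. The diffusive profile is stable (SM, Sec. S3), and stability survives uniformly small changes of $p$.

*Step 3 – the attainable profiles.* Insert the matrix function $X_s$ in place of $\eta$ in Eq. (5). For $N\to\infty$ the result is a nonnegative operator, whatever $\rho$ is. So each trial profile yields an inequality that every wave must obey. We show that there are no other constraints.

**Theorem 1.** *Fix $\Lambda>0$ and $\beta\in\{1,2\}$. The set*

$$\mathcal K=\{\eta\in C[0,\Lambda]:\ F(\eta)=1,\ \langle\nu_\rho,\eta\rangle\ge0\text{ for all trial profiles }\rho\}\tag{7}$$

*is compact and convex. Almost surely, the Hausdorff distance between $\{I(c):c\in S^{2N-1}\}$ and $\mathcal K$ tends to zero as $N\to\infty$.*

The waves here may be chosen with full knowledge of the sample.

*Step 4 – counting the waves.* For $\eta\in\mathcal K$ define

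$$\mathcal S(\eta)=\sup_{\rho\ {\rm stable},\ F(\rho)=1}\big[\mathcal A(\rho)-\ln\langle\nu_\rho,\eta\rangle\big],\tag{8}$$

and set $\mathcal S=\infty$ outside $\mathcal K$.

**Theorem 2.** *Fix $\Lambda>0$ and $\beta\in\{1,2\}$. Almost surely, the law of $I(c)$ under $\mu$ satisfies a large deviation principle in $C[0,\Lambda]$ with speed $N$ and rate $\mathcal S$. In particular, for every $\eta$,*

$$\lim_{\delta\to0}\lim_{N\to\infty}\frac1N\ln\mu\{c:\|I(c)-\eta\|_\infty<\delta\}=-\mathcal S(\eta),\tag{9}$$

*where the inner limit may be the upper or the lower one. Every stable $\rho$ with $F(\rho)=1$ lies in $\mathcal K$ and has $\mathcal S(\rho)=\mathcal A(\rho)$.*

Thus, on stable profiles, the local action is a Boltzmann entropy obtained by counting the waves of one frozen sample. This cannot extend to all trial profiles, since those outside $\mathcal K$ have finite action and are approached by no wave.

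*Step 5 – the Lipschitz constant and the best enhancement.* For $\theta,\lambda>0$ put $h=\sinh^2(\theta/2)$ and

$$R=\frac{h^2+2\lambda h+\lambda}{(h+\lambda)^2},\qquad J=\int_0^h\frac{d\xi}{\xi^2+2\lambda\xi+\lambda}.$$

For $0<z<1$ define

$$\mathcal E(z)=\inf\Big\{\frac{\sinh\theta}{\theta}\,R\ :\ \frac{\sinh\theta}{\theta}\,J=\frac z{1-z}\Big\}.\tag{10}$$

Since $J$ decreases from $\infty$ to $0$ as $\lambda$ grows, the constraint fixes one $\lambda$ for each $\theta$.

**Theorem 3.** *For $\beta\in\{1,2\}$, both $\max_cI_s(c)$ and $\|I_s\|_{\rm Lip}$ converge almost surely to nonrandom limits as $N\to\infty$. If then $L/\ell\to\infty$ with $x/L\to z\in(0,1)$, these limits satisfy*

$$\frac\ell L\,\frac{\max_cI_s(c)}{\bar\rho(s)}\to\mathcal E(z),\qquad\frac\ell L\,\|I_s\|_{\rm Lip}\to2(1-z)\,\mathcal E(z).\tag{11}$$

*Moreover $\mathcal E(z)/z\to2e$ as $z\to0$, and $\mathcal E$ has a unique maximizer $z_*$. With $\theta_*\approx1.463$ the root of $2\tanh\theta=\coth\theta+1/\theta$,*

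$$\mathcal E(z_*)=\frac{\cosh^2\theta_*}{\theta_*\sinh\theta_*}\approx1.731,\qquad\frac{z_*}{1-z_*}=\frac{\cosh\theta_*\,\arctan(\sinh\theta_*)}{\theta_*},\tag{12}$$

*so that $z_*\approx0.634$.*

*Comparisons.* The parabola of Ref. [7] has initial slope $3$ and peak $9/8$ at $z=3/4$. None of these values is exact in the isotropic wire. That work keeps the interference between forward and backward waves, which does not change the limit (SM, Sec. S6.5). Our statement concerns its thick-sample formula, not its fits at finite thickness.

In Step 5 of Ref. [1], $\|I_x\|_{\rm Lip}$ is identified with $\pi\sqrt{N\,{\rm var}(I_x)}$, on the basis of gradients sampled at random $c$. In the present model that quantity is at most of order $\sqrt{L/\ell}$, while the Lipschitz constant is of order $L/\ell$. The largest gradient occurs on a part of the sphere that random sampling misses.

As a check, solve Eq. (6) on $\bar\rho$. By Sec. S3 this gives $N^{-1}{\rm Tr}(t^\dagger t)^2\to\frac23T+\frac13T^4$ with $T=(1+L/\ell)^{-1}$, the known shot-noise result [8].

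Our proofs rely on isotropy and on taking $N\to\infty$ first. They do not cover the Helmholtz slab of Ref. [1] or lengths comparable to the localization length. It would be interesting to know whether Eqs. (7) and (8), with a suitable action, hold in other diffusive geometries.

---

# Supplemental Materials

The material is arranged as follows.

- Sec. S0 states the results that we quote.
- Sec. S1 takes the limit $N\to\infty$.
- Sec. S2 proves that every trial profile gives a nonnegative operator.
- Sec. S3 proves a converse, and computes determinants.
- Secs. S4, S5 and S6 prove Theorems 1, 2 and 3.

From now on matrices carry a superscript $N$, and plain letters denote their limits. We write ${\rm tr}$ for normalized traces, and $Z>0$ means positive and invertible. Constants $K$ do not depend on $N$. We identify $F$ with the measure $(\delta_0+\delta_\Lambda)/2$.

## S0 Tools

**Free Itô calculus** [10]. Let $b_s$ be a free circular Brownian motion in a von Neumann algebra with a faithful tracial state ${\rm tr}$. For adapted, piecewise norm-continuous $U,V$, the integrals $\int U\,db\,V$ and $\int U\,db^\dagger V$ are martingales. Their norms are at most $K(\int\|U\|^2\|V\|^2ds)^{1/2}$. The product rule holds with

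$$db\,W\,db^\dagger=db^\dagger W\,db=({\rm tr}\,W)\,ds,\qquad db\,W\,db=db^\dagger W\,db^\dagger=0$$

for adapted $W$. Power series extend Itô's formula to the inverse and the logarithm of a process $Z_s>0$.

**Strong convergence** [11]. Take a fixed polynomial in independent GUE matrices, or in independent GOE matrices. Almost surely, its normalized trace and its operator norm converge to those of the same polynomial in free semicircular elements.

**Burkholder's inequality** [12]. A continuous martingale $\mathcal M$ starting at $0$ satisfies $\|\mathcal M_s\|_{L^q}\le K\sqrt q\,\|\langle\mathcal M\rangle_s^{1/2}\|_{L^q}$ for $q\ge2$, with $K$ absolute.

*Remarks.* Several ideas below have precedents. (i) Analogues of Lemma 1.1 are known for Brownian motions on other matrix groups [13]. (ii) Making a resolvent a martingale by moving its spectral parameter is the method of characteristics [14]. (iii) Certifying a spectral edge by a positive trial solution is the idea of Lehner's formula [15]. (iv) For a single quadratic form on the sphere, the large deviations are governed by the rank-one spherical integral of Ref. [16]. (v) A variational description of spectra in noisy fermion chains is given in Ref. [17].

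## S1 The many-channel limit

The Itô form of Eq. (1) adds the drifts $\frac14(1+\frac{2-\beta}N)A\,ds$ and $\frac14(1+\frac{2-\beta}N)C\,ds$. Define the limit by

$$dA=\tfrac1{\sqrt2}\,db\,C+\tfrac14A\,ds,\qquad dC=\tfrac1{\sqrt2}\,db^\dagger A+\tfrac14C\,ds,$$

with $A_0=1$ and $C_0=0$. Put $t=2(1+X_\Lambda)^{-1}A_\Lambda^\dagger$, and define $X,Q$ by Eq. (2).

**Lemma 1.1.** *Almost surely, the functions $s\mapsto Q^N_s$ are uniformly bounded and equicontinuous in operator norm. Almost surely, the trace and norm of every polynomial in finitely many $A^N_s,C^N_s,t^N$ and their adjoints converge to those of the limit.*

*Proof.* For a random matrix put $|||U|||=({\rm E}\|U\|^N)^{1/N}$, with $N\ge2$. The unit sphere has a $\frac14$-net of at most $9^{2N}$ points, and $\|U\|\le2\max|\xi^\dagger U\xi'|$ over pairs from the net. For adapted $U$, the martingale $\xi^\dagger(\int dB\,U)\xi'$ has quadratic variation at most $\frac2N\int\|U\|^2ds$.

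Apply Burkholder's inequality with $q=N$. The net costs a factor $9^4$, and $\sqrt q$ cancels $N^{-1/2}$. Hence

$$\Big|\Big|\Big|\int dB\,U\Big|\Big|\Big|\le K\Big(\int|||U|||^2ds\Big)^{1/2},$$

and likewise for $B^\dagger$.

Let $\Phi$ stand for $A^N$ or $C^N$, and $\Phi^\Delta$ for its Euler approximation with step $\Delta$. Gronwall's inequality now gives

$$|||\Phi_s-\Phi_{s'}|||\le K|s-s'|^{1/2},\qquad|||\Phi_s-\Phi^\Delta_s|||\le K\Delta^{1/2}.$$

The same bounds hold for the free equation in operator norm.

By Markov's inequality, ${\rm Pr}(\|U\|>a|||U|||)\le a^{-N}$. Use $a=e\,2^{n/4}$ for the $2^n$ dyadic increments of level $n$. The probabilities are summable over $n\ge0$ and $N\ge8$. So almost surely, for large $N$, the paths are $\frac14$-Hölder with a common constant. Using $a=e$ gives $\limsup_N\|\Phi_s-\Phi_s^\Delta\|\le eK\Delta^{1/2}$.

The Euler approximation is a polynomial in Gaussian increments, so strong convergence applies to it. Let $\Delta\to0$ for a countable dense set of $s$, and extend to all $s$ by equicontinuity. Finally $t^N=2(1+X^N_\Lambda)^{-1}A_\Lambda^{N\dagger}$ with $X^N_\Lambda\ge1$, so $t^N$ is handled by polynomial approximation. □

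In particular $A^\dagger A-C^\dagger C=1$, $t=A_\Lambda^{-1}$, $0\le Q_0\le1$ and $\langle F,Q\rangle=1$ hold in the limit.

Write $P_\pm=(X\pm1)/2$, so that $P_+=A^\dagger A\ge1$ and $P_-=C^\dagger C\ge0$. The product rule gives $dX=X\,ds+dM$, with $dM=\sqrt2\,(A^\dagger db\,C+C^\dagger db^\dagger A)$. It also gives

$$dM\,W\,dM=2\big[{\rm tr}(WP_-)P_++{\rm tr}(WP_+)P_-\big]ds=\big[{\rm tr}(WX)X-{\rm tr}\,W\big]ds.\tag{S1}$$

## S2 Positivity

Fix a trial profile $\rho$ and set

$$Y_s=1+\int_0^sp^2(yX-1)\,ds'-\int_0^sp\,dM.$$

Comparison with Eq. (5) shows that $Y_\Lambda=j\langle\nu_\rho,X\rangle$.

Fix $\epsilon\ge0$. Before the first time $s_*$ at which $Y_s+\epsilon$ fails to be invertible, define

$$G=(Y+\epsilon)^{-1}>0,\qquad a_\pm=\frac{y\pm1}2,\qquad\alpha_\pm={\rm tr}(GP_\pm),\qquad d_\pm=a_\pm-\alpha_\pm.$$

We have $yX-1=2(a_-P_++a_+P_-)$ and $dG=-G\,dY\,G+G\,dY\,G\,dY\,G$. So Eq. (S1) gives

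$$dG=p\,G\,dM\,G-2p^2\,G(d_-P_++d_+P_-)G\,ds.\tag{S2}$$

Consequently

$$\alpha_\pm'=\tfrac12(\alpha_++\alpha_-)+2p\,\alpha_+\alpha_--2p^2\,{\rm tr}\big[G(d_-P_++d_+P_-)GP_\pm\big].$$

Equation (3) reads $a_\pm'=\frac12(a_++a_-)+2p\,a_+a_-$. Subtract, using $a_+a_--\alpha_+\alpha_-=a_\mp d_\pm+\alpha_\pm d_\mp$:

$$d_\pm'=\big[\tfrac12+2p\,a_\mp+2p^2\,{\rm tr}(GP_+GP_-)\big]d_\pm+\tfrac12{\rm tr}\big[(1+2p\,GP_\pm)^2\big]\,d_\mp.\tag{S3}$$

The initial values are $d_+(0)=\epsilon/(1+\epsilon)$ and $d_-(0)=0$.

Both traces in Eq. (S3) are nonnegative, whatever the sign of $p$. To see this, replace $GP_\pm$ by $G^{1/2}P_\pm G^{1/2}$. The linear system therefore has nonnegative off-diagonal coefficients, and so $d_\pm\ge0$. If $\epsilon=0$, then $d_\pm\equiv0$.

**Lemma 2.1.** *If $Y_s+\epsilon$ first fails to be invertible at $s_*\le\Lambda$, then $\int_0^{s_*}p^2\,{\rm tr}\,G^2\,ds=\infty$.*

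*Proof.* Suppose the integral is finite, and let $g_k={\rm tr}\,G^k$. The drift in Eq. (S2) is nonpositive, so Itô's formula and Eq. (S1) give

$$g_k'\le\frac k2\,p^2\sum_{i=2}^k{\rm tr}(G^iX)\,{\rm tr}(G^{k+2-i}X)\le Kk\,p^2\sum_{i=2}^kg_i\,g_{k+2-i}.$$

Hence there is an integrable function $\kappa=Kp^2(1+g_2)$ such that, for all $n\ge1$,

$$g_{n+2}'\le n\kappa\Big(g_{n+2}+\sum_{i=1}^{n-1}g_{i+2}\,g_{n-i+2}\Big).$$

The functions $f_n=g_{n+2}\exp(-2n\int_0^s\kappa)$ satisfy $f_n(0)\le1$ and $f_n'\le n\kappa\,(-f_n+\sum_{i=1}^{n-1}f_if_{n-i})$. Therefore

$$\sup f_n\le\max\Big\{1,\ \sum_{i=1}^{n-1}\sup f_i\,\sup f_{n-i}\Big\}.$$

The Catalan recursion gives $f_n\le4^n$. Since the trace is faithful, $\|G\|=\lim_kg_k^{1/k}$, and this is bounded on $[0,s_*)$. By norm continuity $Y_{s_*}+\epsilon$ is invertible, a contradiction. □

**Lemma 2.2.** *For every trial profile, $\langle\nu_\rho,X\rangle\ge0$, and hence $\langle\nu_\rho,Q\rangle\ge0$.*

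*Proof.* Let $\epsilon>0$ and suppose that $s_*\le\Lambda$ exists. By Eq. (S3), $d_-'(0)=d_+(0)/2>0$ and $d_-'\ge-Kd_-$. So $d_-$ is bounded below by a positive constant on $[s_*/2,s_*)$.

Equation (S2) and $P_+\ge1$ give $({\rm tr}\,G)'\le-2p^2d_-\,{\rm tr}\,G^2$. As ${\rm tr}\,G>0$, the integral $\int_0^{s_*}p^2\,{\rm tr}\,G^2$ is finite. This contradicts Lemma 2.1. Thus $Y_\Lambda+\epsilon>0$ for every $\epsilon>0$. □

## S3 Stable profiles

**Lemma 3.1.** *A trial profile is stable if and only if $Y_s>0$ for all $s\le\Lambda$. In that case $\|Y_s^{-1}\|\le\|Y_\Lambda^{-1}\|$, and*

$${\rm tr}\big(\langle\nu_\rho,Q\rangle^{-1}Q_s\big)=\rho(s),\qquad{\rm tr}\ln\langle\nu_\rho,Q\rangle=\mathcal A(\rho)-\ln F(\rho).\tag{S4}$$

*Proof.* Take $\epsilon=0$. Before $s_*$ we have ${\rm tr}\,G=1$, ${\rm tr}(GX)=y$ and $dG=p\,G\,dM\,G$. Put

$$u={\rm tr}\,G^2,\qquad v={\rm tr}(GXG),\qquad w={\rm tr}(GXGX).$$

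By Eq. (S1),

$$dM\,G\,dM=(yX-1)ds,\quad dM\,G^2dM=(vX-u)ds,\quad dM\,GXG\,dM=(wX-v)ds.$$

Inserting these in the product rule gives exactly Eq. (6). So invertibility on $[0,\Lambda]$ implies stability. Conversely, stability bounds $u$, and Lemma 2.1 then excludes $s_*\le\Lambda$.

In the stable case $G$ is a martingale, so $G_s$ is a conditional expectation of $G_\Lambda$. This gives the norm bound and ${\rm tr}(G_\Lambda X_s)=y(s)$. The latter is the first identity in Eq. (S4).

Next,

$$d\,{\rm tr}\ln Y={\rm tr}(G\,dY)-\tfrac12{\rm tr}(G\,dY\,G\,dY)=\tfrac12p^2(y^2-1)\,ds.$$

From Eq. (3) we have $\frac{y'-1}{y^2-1}=p+\frac1{y+1}$ and $[\ln(y+1)]'=\frac y{y+1}+p(y-1)$. Substituting these in Eq. (4) yields

$${\rm tr}\ln Y_\Lambda=\mathcal A(\rho)-\ln\frac{1+y(\Lambda)}2+\frac\Lambda2.\tag{S5}$$

For $\bar\rho$ we have $p=-1/(2+s)$ and $Y_s=(X_s+1)/(2+s)>0$. So $\bar\rho$ is stable, $\nu_{\bar\rho}=F$, and Eq. (S5) gives ${\rm tr}\ln(t^\dagger t)=-\Lambda/2$.

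Determinants are multiplicative, and this passes to the limit by Lemma 1.1. Applying it to $\langle\nu_\rho,Q\rangle=t^\dagger Y_\Lambda t/j$ gives the second identity. □

In particular ${\rm tr}\,Q_s=\bar\rho(s)$.

For a trial profile put $E=1+2py+p^2(y^2-1)$. Equation (3) implies

$$y'^2=1+E(y^2-1),\qquad y''-Ey=(y^2-1)(p'+p+p^2y).\tag{S6}$$

Fix knots $0=s_0<\dots<s_n=\Lambda$. We call $\rho$ a *spline* if it is smooth between knots and satisfies $p'=-p-p^2y$ there. Equivalently $y''=Ey$, and then $E$ is constant on each piece. For a spline, integrating Eq. (5) by parts gives

$$j\nu_\rho=\Big(1+p(0)-\int_0^\Lambda p^2\Big)\delta_0+\sum_{i=1}^n\big[p(s_i^+)-p(s_i^-)\big]\delta_{s_i},\qquad p(\Lambda^+):=0.\tag{S7}$$

We will also use an elementary fact. A solution of $y''=Ey$ that is positive inside $[a-l,a+l]$ satisfies

$$E\ge-\Big(\frac\pi{2l}\Big)^2,\qquad\cosh(l\sqrt E)=\frac{y(a-l)+y(a+l)}{2y(a)}.\tag{S8}$$

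So an upper bound on $y$ and a lower bound on $y(a)$ give bounds on $E$ and $y'$. Both depend continuously on the values of $y$.

**Lemma 3.2.** *Every finitely supported $\nu$ with $\langle\nu,Q\rangle>0$ equals $\nu_\rho$ for a stable spline $\rho$, whose interior knots are atoms of $\nu$.*

*Proof.* Take the atoms and the endpoints as knots. The measures on these knots with $\langle\nu,Q\rangle>0$ form an open convex set $V\subset\mathbb R^{n+1}$.

A spline is determined by the data $(j,p(s_0^+),\dots,p(s_{n-1}^+))$. The data of stable splines form an open set $U\subset\mathbb R^{n+1}$, which is nonempty because $p=0$ is stable. The map $\rho\mapsto\nu_\rho$ is continuous from $U$ to $V$, and injective by Eq. (S4). By invariance of domain its image is open. Since $V$ is connected, it remains to show that the image is closed in $V$.

Let $\nu_{\rho_k}\to\nu\in V$. By Eq. (S4), $\rho_k$ converges uniformly and $j_k$ has a positive limit. So $Y_\Lambda$ and $Y_\Lambda^{-1}$ are bounded along the sequence. Since ${\rm tr}\,X_s=e^s$,

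$$y_k(s)-1={\rm tr}\big[Y_\Lambda^{-1}(X_s-1)\big]\ge K^{-1}(e^s-1).$$

By Eq. (S8), $E_k$ and $y_k'$ are bounded. Hence $p_k=(y_k'-y_k)/(y_k^2-1)$ is bounded away from $s=0$. Also $p_k(0)=(E_k-1)/2$ is bounded, which bounds $p_k$ near $0$ through the differential equations.

A subsequence of the data therefore converges to the data of a spline $\rho$. Along it $p_k\to p$ uniformly, the operators $Y_s$ converge in norm, and $\nu_\rho=\nu$. The bound $\|Y_s^{-1}\|\le\|Y_\Lambda^{-1}\|\le K$ passes to the limit, so $\rho$ is stable. □

## S4 Proof of Theorem 1

We work on the event of Lemma 1.1. Let $\mathcal K'$ be the set of functions $s\mapsto\varphi(Q_s)$, where $\varphi$ runs over the states of the $C^*$-algebra generated by the $Q_s$. It is convex. It is compact, because the state space is weakly compact and $Q$ is norm continuous. Lemma 2.2 gives $\mathcal K'\subset\mathcal K$.

Suppose that $F(\eta)=1$ and $\eta\notin\mathcal K'$. Separate $\eta$ from $\mathcal K'$ by a measure and add a multiple of $F$. This gives $\nu$ with

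$$\langle\nu,\eta\rangle<0,\qquad\langle\nu,Q\rangle>0.\tag{S9}$$

By uniform continuity we may take $\nu$ finitely supported. Lemma 3.2 then shows $\eta\notin\mathcal K$. Thus $\mathcal K=\mathcal K'$.

Any sequence of profiles $I(c_N)$ is precompact by Lemma 1.1. No limit point can satisfy Eq. (S9), since $\langle\nu,Q^N\rangle>0$ for large $N$. So all profiles approach $\mathcal K$, uniformly in $c$.

For the converse, let $\mathcal D$ be the set of self-adjoint polynomials $D>0$ in the $Q_s$, and put $\eta_D(s)={\rm tr}(DQ_s)$. The $\eta_D$ with ${\rm tr}\,D=1$ form a convex subset of $\mathcal K$. Since the trace is faithful, the supremum of $\langle\nu,\eta_D\rangle$ over this subset is the top of the spectrum of $\langle\nu,Q\rangle$. So the subset is dense in $\mathcal K$.

For such a $D$, the matrix $D^N$ is positive for large $N$. Let $\xi$ be a complex Gaussian vector with covariance $D^N/N$, and put $c=\xi/\|\xi\|$. Bounded quadratic forms in $\xi$ have variance $O(1/N)$. Together with equicontinuity, this gives

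$$\|I(c)-\eta_D\|_\infty\to0,\qquad c^\dagger(D^N)^{-1}c\to1\tag{S10}$$

in probability. Hence every point of the compact set $\mathcal K$ is approached by profiles. □

## S5 Proof of Theorem 2

For a positive matrix $Z$, the direction of a complex Gaussian vector with covariance $Z^{-1}$ has the law

$$\det Z\;(c^\dagger Zc)^{-N}\,d\mu(c).\tag{S11}$$

This follows by integrating out the radius.

**Upper bound.** If $\eta\notin\mathcal K$, Theorem 1 shows that the set in Eq. (9) is empty for small $\delta$ and large $N$.

If $\eta\in\mathcal K$, take a stable $\rho$ with $F(\rho)=1$ and set $Z=\langle\nu_\rho,Q^N\rangle$. Since Eq. (S11) has total mass one,

$$\mu\{\|I(c)-\eta\|_\infty<\delta\}\le\frac{\big(\langle\nu_\rho,\eta\rangle+\delta\|\nu_\rho\|\big)^N}{\det Z}.$$

By Lemma 1.1 and Eq. (S4), $N^{-1}\ln\det Z\to\mathcal A(\rho)$. Let $\delta\to0$ and optimize over $\rho$.

**Lower bound.** Let $D\in\mathcal D$ have trace one. Equations (S10) and (S11), with $Z=(D^N)^{-1}$, give

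$$\liminf_N\frac1N\ln\mu\{\|I(c)-\eta_D\|_\infty<\delta\}\ge{\rm tr}\ln D.\tag{S12}$$

Let $\mathcal J$ be the lower semicontinuous hull of the nonnegative convex function

$$\eta\mapsto\inf\{{\rm tr}(D-1-\ln D):\ D\in\mathcal D,\ \eta_D=\eta\}.$$

Note that ${\rm tr}\,D=F(\eta_D)$. So the Legendre transform of $\mathcal J$ at the measure $F-\nu$ is

$$\sup_D\big[1-{\rm tr}(D\langle\nu,Q\rangle)+{\rm tr}\ln D\big].$$

This is infinite unless $\langle\nu,Q\rangle\ge0$. In that case it is at least $-{\rm tr}\ln\langle\nu+\epsilon F,Q\rangle$ for every $\epsilon>0$, as one sees by letting $D$ approach $\langle\nu+\epsilon F,Q\rangle^{-1}$. For $\eta\in\mathcal K$, the Fenchel–Moreau theorem therefore gives

$$\mathcal J(\eta)\le\sup_{\langle\nu,Q\rangle>0}\big[1-\langle\nu,\eta\rangle+{\rm tr}\ln\langle\nu,Q\rangle\big]\le\sup_{\langle\nu,Q\rangle>0}\big[{\rm tr}\ln\langle\nu,Q\rangle-\ln\langle\nu,\eta\rangle\big].$$

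The last supremum may be restricted to finitely supported $\nu$, and its argument is unchanged by rescaling $\nu$. By Lemma 3.2 and Eq. (S4) it is at most $\mathcal S(\eta)$.

So if $\mathcal S(\eta)<\infty$, there are $D_k$ with $\eta_{D_k}\to\eta$, ${\rm tr}\,D_k\to1$ and $\liminf{\rm tr}\ln D_k\ge-\mathcal S(\eta)$. Normalize them and apply Eq. (S12). This proves Eq. (9). All profiles lie in one compact set by Lemma 1.1, so the full large deviation principle follows.

**Stable profiles.** Let $\rho$ be stable with $F(\rho)=1$, and put $D=\langle\nu_\rho,Q\rangle^{-1}$. By Eq. (S4), ${\rm tr}(D\,\cdot)$ is a state with profile $\rho$, and ${\rm tr}\ln D=-\mathcal A(\rho)$. So $\rho\in\mathcal K$.

Whenever $\langle\nu,Q\rangle>0$, Jensen's inequality for $D^{1/2}\langle\nu,Q\rangle D^{1/2}$ gives

$${\rm tr}\ln\langle\nu,Q\rangle+{\rm tr}\ln D\le\ln\langle\nu,\rho\rangle.$$

Hence $\mathcal S(\rho)\le\mathcal A(\rho)$. Choosing $\rho$ itself in Eq. (8) gives equality. □

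## S6 Proof of Theorem 3

### S6.1 Reduction to the largest eigenvalue

The Lipschitz constant of a Hermitian form $c^\dagger Zc$ on the sphere is the width of the spectrum of $Z$. For the upper bound, center the spectrum and write

$$c^\dagger Zc-c'^\dagger Zc'={\rm Re}\,(c+c')^\dagger Z(c-c').$$

For the lower bound, differentiate along the great circle through the two extreme eigenvectors, midway between them.

Both spectral edges of $Q_s^N$ converge by Lemma 1.1. The lower edge of $Q_s$ lies between $0$ and ${\rm tr}\,Q_s\le2$. Also $\bar\rho(s)\to2r$, where $r=1-z$. So Eq. (11) amounts to

$$\|Q_s\|/\Lambda\to r\,\mathcal E(z)\qquad\text{as }\Lambda\to\infty,\ s/\Lambda\to r.$$

The comparison with Ref. [1] in the main text follows from $\lim_NN\,{\rm var}(I_s)\le{\rm tr}\,Q_s^2\le2\|Q_s\|$.

### S6.2 The thick limit

Consider a spline with one interior knot $s$. Put $m=(y'-1)/(y-1)=1+p(y+1)$, and write $m_\pm=m(s^\pm)$. Equation (S7) and $\langle\nu_\rho,\rho\rangle=1$ give

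$$j\nu_\rho=\frac{2(1-m(\Lambda))}{1+y(\Lambda)}\,F-\gamma\,\delta_s+\big[m(\Lambda)+\gamma y(s)\big]\delta_0,\qquad\gamma=\frac{m_--m_+}{1+y(s)}.\tag{S13}$$

Rescale by $\hat y(\sigma)=y(\Lambda\sigma)/\Lambda$, $\hat m=\Lambda m$, $\hat E=\Lambda^2E$ and $\hat\gamma=\Lambda^2\gamma$. By Eq. (S6), on each piece

$$\hat y''=\hat E\hat y,\qquad\hat y'^2=1+\hat E(\hat y^2-\Lambda^{-2}),$$

with $\hat y(0)=1/\Lambda$ and $\hat y'(0)=1$.

A *limit spline* is a continuous solution of these equations with $1/\Lambda$ replaced by $0$, with knot $r$, and positive on $(0,1]$. For it, $\hat m=(\hat y'-1)/\hat y$ and $\hat\gamma=(\hat m_--\hat m_+)/\hat y(r)$. We call it *balanced* if

$$\hat\gamma>0,\qquad\hat m(1)=\hat m_+-\hat m_-.$$

Its *value* is $2/[\hat\gamma\,\hat y(1)]$. Section S6.3 shows that balanced limit splines exist. We claim that $\|Q_s\|/\Lambda$ tends to the infimum of their values.

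For the upper bound, take a balanced limit spline. Keep its first constant $\hat E$ and its slope just after the knot, and solve the equations at large finite $\Lambda$. The solutions are splines, and they converge to the given one together with their slopes. In Eq. (S13) the coefficient of $\delta_0$ is then $o(1/\Lambda)$. Lemma 2.2 and $0\le Q_0\le1$ bound $\limsup\|Q_s\|/\Lambda$ by the value.

For the lower bound, fix $\epsilon\in(0,1)$ and apply Lemma 3.2 to

$$\nu=(1+\epsilon)\|Q_s\|\,F-\delta_s.\tag{S14}$$

The spectrum of $\langle\nu,Q\rangle/\|Q_s\|$ lies in $[\epsilon,1+\epsilon]$. By Eq. (S4) and ${\rm tr}\,Q_{s'}=\bar\rho(s')$, the ratio $y(s')/(1+s')$ lies between $\epsilon/2$ and $2/\epsilon$ for all $s'$. By Eq. (S8), every sequence of these rescaled splines has a subsequence converging, with its slopes, to a limit spline.

Now compare Eqs. (S13) and (S14). The coefficient of $\delta_0$ vanishes, $\gamma>0$, and

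$$(1+\epsilon)\frac{\|Q_s\|}\Lambda=\frac{2\,(1-\hat m(1)/\Lambda)}{\hat\gamma\,(\hat y(1)+1/\Lambda)}.$$

The left side is bounded, by the upper bound just proved. So $\hat\gamma$ has a positive limit. The limit spline is therefore balanced, and its value is $(1+\epsilon)\lim\|Q_s\|/\Lambda$ along the subsequence. Letting $\epsilon\to0$ proves the claim.

### S6.3 Solving the limit problem

We drop the hats. On each piece of a limit spline,

$$m'=m/y=(E-m^2)/2.$$

Thus $m$ keeps its sign, and $|m|$ increases unless $m\equiv0$. Balance gives $m(1)<0$. Hence $m(1)<m_+<0$, and so $m_->0$.

The first piece is therefore $y=(r/\theta)\sinh(\theta\sigma/r)$ for some $\theta>0$. At the knot it has $y_r=r\sinh\theta/\theta$ and $m_-=2h/y_r$.

On the second piece write $m=-2(\lambda+\xi)/y_r$, with $\lambda>0$ and $\xi(r)=0$. Since $m'+m^2/2$ is constant and $y=m/m'$,

$$y_r\,\xi'=\xi^2+2\lambda\xi+\lambda,\qquad y=\frac{y_r\,(\lambda+\xi)}{\xi^2+2\lambda\xi+\lambda}.$$

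Balance means $\xi(1)=h$, that is, $y_rJ=1-r$. This is the constraint in Eq. (10). Conversely, any $\theta,\lambda$ obeying the constraint define a balanced limit spline through these formulas. It has $\gamma=2(h+\lambda)/y_r^2$, so its value is $y_rR$. This proves Eq. (11).

### S6.4 The slope and the peak

Denote the quantity minimized in Eq. (10) by

$$f=\frac{\sinh\theta}\theta\,R=\frac z{1-z}\,\frac RJ.$$

Since $1+2h=\cosh\theta$, we have

$$R\ge\frac h{h+\lambda},\qquad R\ge\frac{\lambda\cosh\theta}{(h+\lambda)^2},\qquad J\le\frac{\ln\cosh\theta}{2\lambda}\le\frac h\lambda.\tag{S15}$$

Let $z\to0$ at fixed $\theta$. Then $\lambda\to\infty$ and $R/J\to2\cosh\theta/\ln\cosh\theta$, which equals $2e$ when $\cosh\theta=e$. Conversely, along near-minimizers $R\le f\to0$, so $h/\lambda\to0$. Equation (S15) then gives $R/J\ge2e\,\lambda^2/(h+\lambda)^2\to2e$. Hence $\mathcal E(z)/z\to2e$.

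For the peak, put $\lambda_0=h/(1+2h)$. Direct calculation gives

$$\coth^2\theta-R=\coth^2\theta\,\Big(\frac{\lambda-\lambda_0}{h+\lambda}\Big)^2,\qquad J\big|_{\lambda=\lambda_0}=\coth\theta\,\arctan(\sinh\theta)\in\big[1,\tfrac\pi2\big].\tag{S16}$$

The function $\cosh^2\theta/(\theta\sinh\theta)$ has an increasing logarithmic derivative, which vanishes at $\theta_*$. Call its minimum $\mathcal E_*$, and define $z_*$ by Eq. (12).

Choosing $\theta=\theta_*$ in Eq. (10) shows that $\mathcal E\le\mathcal E_*$. It also shows that $\mathcal E(z_k)\to\mathcal E_*$ forces $\lambda\to\lambda_0$, that is, $z_k\to z_*$. As an infimum of continuous functions, $\mathcal E$ is upper semicontinuous. So it remains to prove $\sup\mathcal E\ge\mathcal E_*$.

Fix $\epsilon\in(0,1)$. For the unscaled spline of Eq. (S14), define

$$h^s=\tfrac12m_-\,y(s),\qquad\lambda^s=-\tfrac12m_+\,y(s),\qquad\chi(s)=(1+2h^s)\lambda^s-h^s.$$

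By Eqs. (S4) and (S8), $\chi$ is continuous in the knot $s$. By Sec. S6.2, when $s/\Lambda\to1-z$ the pairs $(h^s,\lambda^s)$ are bounded. Every limit point obeys the constraint and has $f=(1+\epsilon)\mathcal E(z)\le2\mathcal E_*$. We determine the sign of $\chi$ at two depths.

- If $\lambda\le\lambda_0$, then $J\ge1$ and so $z\ge1/2$. Hence $\chi>0$ at $z=1/4$ for large $\Lambda$.
- If $\lambda\ge\lambda_0$, then $J\le\min(\pi/2,h/\lambda)$, and Eq. (S15) gives $R/J\ge1/\pi$. At $z=19/20$ this would mean $f\ge19/\pi>2\mathcal E_*$. Hence $\chi<0$ there for large $\Lambda$.

So $\chi$ vanishes at an intermediate depth. A subsequential limit gives a point $z\in[1/4,19/20]$ at which $\lambda=\lambda_0$. There, by Eq. (S16),

$$(1+\epsilon)\,\mathcal E(z)=\frac{\cosh^2\theta}{\theta\sinh\theta}\ge\mathcal E_*.$$

Letting $\epsilon\to0$ completes the proof of Theorem 3. □

### S6.5 The interference term

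Let $\Phi_1=A_st$ and $\Phi_2=C_st$. If the oscillations are kept, $Q_s$ is replaced by $Q_s+\Phi_1^\dagger\Phi_2+\Phi_2^\dagger\Phi_1$. We show that this does not affect Eq. (11).

Let $U$ be a Haar unitary free from $b$. Then $bU^\dagger$ is again a circular Brownian motion, and it drives the solution $(A,UC)$. So $\Phi_1^\dagger\Phi_2$ has the same norm and trace as $\Phi_1^\dagger U\Phi_2$. Its trace is therefore zero.

In the free product Hilbert space, let $\Pi$ project onto the vacuum and the reduced words that begin in the algebra of $U$. Then $U=\Pi U+(1-\Pi)U\Pi$. Also $\Pi Z\Pi=({\rm tr}\,Z)\Pi$ for $Z$ in the algebra of $b$. Hence

$$\|\Phi_1^\dagger U\Phi_2\|\le\|\Phi_1^\dagger\Pi\|\,\|\Phi_2\|+\|\Phi_1\|\,\|\Pi\Phi_2\|\le2\sqrt{\bar\rho(s)\,\|Q_s\|}=O(\sqrt\Lambda).$$

This is negligible on the scale $\Lambda$ of Eq. (11).
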